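\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb R}
\def\oO{\overline\Omega}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cN{\mathcal N}
\def\cK{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\di}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The least temperature oscillation in the Free Material Design\\ of a planar heat conductor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We distribute an amount $\Lambda_0$ of anisotropic conducting material in a bounded convex planar domain so as to minimize the difference between the highest and the lowest temperature. If the balanced source $Q$ is a finite measure without atoms, supported inside the domain, then the infimum lies between $W_2^2(Q^+,Q^-)/\Lambda_0$ and a universal multiple of this number, where $W_2$ is the quadratic Wasserstein distance. The lower bound can be exact only if some optimal transport plan has no crossing rays. If $Q$ is supported on the boundary of a strictly convex domain, we find the exact value and an optimal tensor, and we show that no universal multiple exists in that case.
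\end{abstract}

\section{Introduction}

\subsection{Background and an outline of the results}

This paper is about the design of a conducting plate with prescribed heat sources and sinks, when the quantity to be kept small is the temperature difference between the hottest and the coldest point. The design variable is a field of nonnegative symmetric tensors, possibly a singular measure. Its cost is the integral of the trace.

For the thermal compliance, this Free Material Design problem was solved by Lewi\'nski, Rybka and Zatorska-Goldstein \cite{LRZ}. The optimal value is the squared Kantorovich norm of the source divided by the amount of material, and the optimal temperature is a multiple of a Kantorovich potential. The link with Monge's problem was developed by Bouchitt\'e and Buttazzo \cite{BB}; see also \cite[Section 2]{BoBo} and, for other costs of the material, \cite{BGL}. The compliance compares the \emph{mean} temperatures of the sources and of the sinks. It is a supremum of affine functions of the conductivity, and these works rest on the resulting duality. We ask what replaces the Kantorovich norm when the \emph{extreme} temperatures are compared.

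A wire of length $\ell$ that carries the flux $m$ under a unit temperature drop uses $m\ell^2$ units of material. This suggests laying wires along the rays of an optimal plan for the quadratic cost. These rays, however, usually cross. Two wires have the same temperature where they meet, whereas two crossing optimal rays never meet at the same fraction of their lengths. In three dimensions thin fibres can avoid each other, which is the origin of the nonlocal effects in \cite{CS}. In a plate they cannot. Reconnecting the wires at the crossings preserves their total length, but it may glue many short wires into a long one and so ruin the sum of the squares.

Our main result, Theorem \ref{th:main}, says that for interior sources without atoms planarity costs at most a universal factor. We assume neither regularity nor any separation between sources and sinks. For sources on the boundary of a strictly convex plate, Theorem \ref{th:bd} solves the problem exactly, and there the factor can be arbitrarily large. We know of no earlier result of either kind.

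\subsection{The problem and the results}

Let $\Omega\subset\R^2$ be bounded, open and convex. Let $Q=Q^+-Q^-\neq0$ be a finite signed measure on $\oO$ with $Q(\oO)=0$. A \emph{conductor} is a finite measure $C$ on $\oO$ with values in the nonnegative symmetric matrices. As in \cite{LRZ}, the energy and the compliance are
\[
E(C,u)=\tfrac12\langle C,\nabla u\otimes\nabla u\rangle-\langle Q,u\rangle,\qquad
J(C)=-2\inf_{u\in C^\infty(\R^2)}E(C,u).
\]
If $J(C)<\infty$, we define the temperature oscillation by
\[
\Theta(C)=\inf\Big\{\liminf_{n\to\infty}\ \osc_{\oO}u_n:\ (u_n)\subset C^\infty(\R^2)\text{ is a minimizing sequence for }E(C,\cdot)\Big\}.
\]
Otherwise $\Theta(C)=\infty$. For a bounded, uniformly elliptic tensor field and $Q\in L^2$, this is the oscillation of the weak solution of the Neumann problem. Truncation shows that $\osc_{\oO}$ may be replaced with $\osc_{\supp Q}$. Given $\Lambda_0>0$, we study
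\begin{equation}\label{df-Y}
Y_\infty=\inf\{\Theta(C):\ \tr C(\oO)\le\Lambda_0\}.
\end{equation}
Since $\Theta(tC)=\Theta(C)/t$, the number $\Lambda_0Y_\infty$ is the infimum of $\tr C(\oO)$ under the constraint $\Theta(C)\le1$.

A \emph{plan} is a nonnegative measure $\gamma$ on $\oO\times\oO$ with marginals $Q^+$ and $Q^-$. Its \emph{rays} are the segments $[x,y]$ with $(x,y)\in\supp\gamma$. Two segments \emph{cross} if they have exactly one common point and it is interior to both. A plan is \emph{non-crossing} if no two of its rays cross. We put
\[
W_2^2=\min_{\gamma}\int|x-y|^2\,d\gamma,\qquad
W_{\rm nc}^2=\inf_{\gamma\text{ non-crossing}}\int|x-y|^2\,d\gamma .
\]
We prove that, with a universal constant $\kappa$,
\begin{align*}
W_2^2\le\Lambda_0Y_\infty&\le\kappa\,W_2^2&&\text{if $\supp Q\subset\Omega$ and $Q$ has no atoms,}\\
\Lambda_0Y_\infty&=W_{\rm nc}^2&&\text{if $\supp Q\subset\partial\Omega$ and $\Omega$ is strictly convex.}
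\end{align*}
Section \ref{examples} shows that $\kappa=1$ is impossible and that $W_{\rm nc}/W_2$ is unbounded for boundary sources. It also solves \eqref{df-Y} for Brothers' benchmark from \cite{LRZ}. We do not determine the best $\kappa$, and we leave open whether the upper bound holds for interior sources with atoms.

Most of the work goes into the upper bound. We superpose the rays on a plane graph whose mesh follows the local length of the rays. Far from the ends of the rays, reconnection turns out to be harmless. Near the ends, the sources and sinks themselves can be used to interrupt the reconnected wires. We choose the interruptions at random and obtain disjoint wires with the right sum of squared lengths. A minimax argument then turns this finite network into a conductor for the exact source $Q$.

Several ingredients have known origins. In the lower bound the temperature plays the role of time in the Benamou--Brenier formula \cite{BeBr}. The fact that a long optimal ray excludes short ones nearby underlies $L^\infty$ estimates such as \cite{BJR}. Drawing a plane graph with prescribed vertex positions is the subject of \cite{PW}. The minimax argument is a weighted form of the one in \cite{LRZ}, and it is related to the reinforcement problem of \cite{BOV}. For the linear cost, boundary sources correspond to the least gradient problem \cite{GRS,DS}; in that case optimal rays never cross.

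\subsubsection*{Notation}
We write $\|Q\|=|Q|(\oO)$. The letter $c$ denotes universal constants, and in Sections \ref{geom} and \ref{constr} the word \emph{bounded} means bounded by such a constant. Curves are Lipschitz maps defined on $[0,1]$, unless stated otherwise. We use the basic facts on optimal plans from \cite[Chapter 1]{Sa}.

\section{Auxiliary results}

\subsection{Minimizing sequences, minimax and flux lines}

\begin{lemma}\label{crit}
Write $C=A\mu$ with $\mu=\tr C$. Then $J(C)<\infty$ and $(u_n)$ is a minimizing sequence if and only if $A^{1/2}\nabla u_n$ converges in $L^2_\mu$ to a field $g$ with $-\di(A^{1/2}g\,\mu)=Q$ in $\R^2$.
\end{lemma}

\begin{proof}
The compliance is finite exactly when $\langle Q,u\rangle$ is a continuous linear functional of $A^{1/2}\nabla u\in L^2_\mu$. This functional is then represented by a unique $g$ in the closure of the space of such fields, and $2E(C,u)=\|A^{1/2}\nabla u-g\|^2-\|g\|^2$.
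\end{proof}

We shall use two classical theorems.

\begin{proposition}[{\cite[Chapter 6, Section 2]{AE}}]\label{minimax}
Let $X$ be a convex subset of a Hausdorff topological vector space and let $V$ be a convex set. Let $\mathcal L:X\times V\to\R$ be convex and lower semicontinuous in the first variable and concave in the second. If $\mathcal L(\cdot,u_0)$ has compact sublevel sets for some $u_0$, then $\min_X\sup_V\mathcal L=\sup_V\inf_X\mathcal L$.
\end{proposition}

\begin{proposition}[{\cite[Theorem C]{Sm}}]\label{smirnov}
Let $P$ be a vector measure on $\oO$ with $-\di P=Q$ in $\R^2$. There is a finite measure $\pi$ on curves $\omega$ in $\oO$, under which $\omega(0)$ and $\omega(1)$ have distributions $Q^-$ and $Q^+$, such that
\[
\iint_0^1|\dot\omega|\,\delta_{\omega(t)}\,dt\,d\pi\le|P|,\qquad
\dot\omega=|\dot\omega|\,\frac{dP}{d|P|}(\omega)\quad dt\otimes\pi\text{-a.e.}
\]
\end{proposition}

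\subsection{The geometry of optimal rays}\label{geom}

Fix a plan $\gamma$ that is optimal for $W_2^2$. Its support $\Gamma$ is monotone:
\begin{equation}\label{mono}
(x-x')\cdot(y-y')\ge0\qquad\text{for }(x,y),(x',y')\in\Gamma .
\end{equation}
We orient the rays from $x$ to $y$. Define $h_0>0$ by $h_0^2\|Q\|=W_2^2$, and introduce the local scale
\[
h(z)=h_0+\min_{(x,y)\in\Gamma}\max\{|z-x|,|z-y|\},\qquad z\in\R^2 .
\]
This function is $1$-Lipschitz, and $h\le h_0+|x-y|$ on each ray $[x,y]$. Hence
\begin{equation}\label{hQ}
\int h^2\,d|Q|\le c\,W_2^2 .
\end{equation}
Let $\varrho$ be the distance with length element $|dz|/h(z)$. On the $\varrho$-ball with centre $z$ and radius $r$ we have $e^{-r}\le h/h(z)\le e^r$, and this ball lies in the disc $B(z,e^rh(z))$.

For a point $z$ of a ray, let $s$ be its distance to the nearer end. Then
\begin{equation}\label{empty}
s\le|z-w|+2h(w)\qquad\text{for every }w\in\R^2 .
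\end{equation}
Indeed, take a second ray contained in $B(w,h(w))$. Let $m,m'$ be the midpoints of the two rays and $r,r'$ their half-lengths. Inequality \eqref{mono} says that $2|m-m'|\ge|(y-x)-(y'-x')|$. Thus $r-r'\le|m-m'|\le(r-s)+|z-w|+h(w)$, while $r'\le h(w)$.

Let $\delta>0$ be a small universal constant. It is fixed by the next two proofs, in which the constants in $O(\cdot)$ do not depend on $\delta$. We call $z$ a \emph{remote} point of its ray if $h(w)\le\delta^2s$ for an end $w$ with $|z-w|=s$. We call this $w$ the \emph{near end}. By \eqref{empty} and the Lipschitz bound, $s/2\le h(z)\le2s$ at remote points.

\begin{lemma}\label{parallel}
Let $z,z'$ be remote points of rays with unit directions $\tau,\tau'$. If $|z-z'|\le2\delta s$, then $|\tau-\tau'|=O(\sqrt\delta)$.
\end{lemma}

\begin{proof}
We normalize $z=0$ and $s=1$. Applying \eqref{empty} to each point and the near end of the other, we get $s'=1+O(\delta)$. Reversing all rays if necessary, we may assume that the near end for $z$ is $x$. So $x=-\tau$ and $y=\alpha\tau$ with $\alpha\ge1$. Put $\chi=\tau\cdot\tau'$.

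If the near end for $z'$ is $x'$, then $x'=-\tau'+O(\delta)$ and $y'=\alpha'\tau'+O(\delta)$ with $\alpha'\ge1$. Now \eqref{mono} reads $(\alpha+\alpha')(\chi-1+O(\delta))\ge0$, which is the claim.

Otherwise $y'=\tau'+O(\delta)$ and $x'=-\alpha'\tau'+O(\delta)$ with $\alpha'\ge1$, and \eqref{mono} reads
\begin{equation}\label{chi}
(\alpha\alpha'+1)\chi\ge(\alpha+\alpha')(1-O(\delta)).
\end{equation}
In particular $\chi>0$. As $h(y')=O(\delta^2)$, some ray has both ends equal to $\tau'+O(\delta)$. Comparing it with $[x,y]$ by \eqref{mono}, we find $(1-\alpha)(1+\chi)+\alpha\,O(\delta)\ge0$. Hence $\alpha=1+O(\delta)$, and \eqref{chi} gives $\chi\ge1-O(\delta)$.
\end{proof}

We now discretize. Let $Z\subset\R^2$ be a maximal set whose distinct points satisfy $|z-z'|\ge\delta^2\min\{h(z),h(z')\}$. Every $w\in\R^2$ has a point $\hat w\in Z$ within distance $\delta^2h(w)$. Draw all segments $[z,z']$ with $z,z'\in Z$ and $|z-z'|\le2\delta h(z)$. Their union is a plane graph $G$, whose vertices are the points of $Z$ and the crossing points. A set of bounded $\varrho$-diameter meets boundedly many edges of $G$. Two points of $Z$ at bounded $\varrho$-distance are joined by a path with boundedly many edges. For an edge $e$, let $h(e)$ be the value of $h$ at its midpoint.

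Given a ray $[x,y]$, let $x^*$ be its point at distance $\min\{\delta^{-2}h(x),|x-y|/2\}$ from $x$, and define $y^*$ symmetrically. If $x^*\ne y^*$, all points of $[x^*,y^*]$ are remote. On $[x,x^*]$ we have $h\ge\max\{h(x)-s,s/2\}\ge h(x)/3$. So $[x,x^*]$, and likewise $[y^*,y]$, has $\varrho$-length at most $3\delta^{-2}$.

Put $w_0=x^*$ and $w_{i+1}=w_i+\delta h(w_i)\tau$ for as long as these points stay in $[x^*,y^*]$. The polygonal line $\hat w_0\hat w_1\dots$ is a path in $G$, possibly a single vertex. We call it the \emph{trunk} of the ray. It starts at bounded $\varrho$-distance from $x$ and ends at bounded $\varrho$-distance from $y$. The next lemma is the reason why reconnecting trunks does no harm.

\begin{lemma}\label{trunk}
Let $e_1,\dots,e_n$ be a directed path in $G$, each edge of which belongs to some trunk and has the orientation of that trunk. Then $\sum_i h(e_i)\le c\max_i h(e_i)$.
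\end{lemma}

\begin{proof}
Let $\zeta(t)$ be the arclength parametrization. For each $t$ there is a remote point $z(t)$ of some ray, with data $s(t)$ and $\tau(t)$, such that
\[
|\zeta(t)-z(t)|=O(\delta^2)s(t),\qquad|\dot\zeta(t)-\tau(t)|=O(\delta).
\]
At the vertices we use a one-sided derivative. Put $t_0=0$ and $t_{k+1}=t_k+\delta s(t_k)$ until the path ends, and write $z_k,s_k,\tau_k$ for the data at $t_k$. On $[t_k,t_{k+1}]$ the numbers $s(t)$, $h(\zeta(t))$ and $s_k$ are comparable, and $|z(t)-z_k|\le2\delta s_k$. Lemma \ref{parallel} gives $\dot\zeta=\tau_k+O(\sqrt\delta)$ there. Consequently
\[
z_{k+1}-z_k=\delta s_k\big(\tau_k+O(\sqrt\delta)\big)=\delta s_k\big(\tau_{k+1}+O(\sqrt\delta)\big).
\]
If the near end for $z_k$ lies ahead of it, at $z_k+s_k\tau_k$, then \eqref{empty} yields
\[
s_{k+1}\le s_k-\delta s_k+O(\delta^{3/2})s_k\le(1-\delta/2)s_k .
\]
If the near end for $z_{k+1}$ lies behind it, at $z_{k+1}-s_{k+1}\tau_{k+1}$, then \eqref{empty} yields
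\[
s_k\le s_{k+1}-\delta s_k+O(\delta^{3/2})s_k,\qquad\text{so}\qquad s_{k+1}\ge(1+\delta/2)s_k .
\]
These conclusions exclude each other. Hence, once the near end is ahead, it stays ahead. Apart from at most one step, $(s_k)$ therefore first grows geometrically and then decays geometrically, and $\sum s_k\le c\max s_k$.

On each interval $[t_k,t_{k+1}]$, and on the last incomplete one, the path advances in the direction $\tau_k$. So it repeats no edge there, and it meets boundedly many edges, all with $h(e)$ comparable to $s_k$.
\end{proof}

\section{Main results}

Three propositions lead to Theorem \ref{th:main}. The first gives the lower bound, the second converts a finite network into a conductor, and the third supplies the network.

\subsection{The lower bound}

Put $M=2\diam\Omega$. For a smooth function $u$ and a curve $\omega$ in $\oO$, let
\[
\psi(\xi,\eta)=\max_{0\le a\le M}\big(2a|\xi|-a^2\,\xi\cdot\eta\big)\ge0,\qquad
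\cA_u(\omega)=\int_0^1\psi\big(\dot\omega,\nabla u(\omega)\big)\,dt .
\]
Suppose that $0\le u\le1$ on $\oO$ and that $\omega$ runs from $y$ to $x$. Let $\ell$ be its length, $\ell_1$ its length up to a point $z$, and $r=|x-y|$. For $|s|\le r$, take $a=r+s$ before $z$ and $a=r$ after $z$. This gives
\begin{equation}\label{defect}
\cA_u(\omega)-r^2\ge2r(\ell-r)+2s\big(\ell_1-r\,u(z)\big)-s^2 .
\end{equation}
In particular $\cA_u(\omega)\ge|x-y|^2$.

\begin{proposition}\label{lower}
{\rm(a)} If $\Theta(C)\le1$ and $\varepsilon>0$, there are a smooth $u$ with $0\le u\le1$ on $\oO$ and a measure $\pi$ on curves in $\oO$ such that the distribution of $(\omega(1),\omega(0))$ is a plan and
$\int\cA_u\,d\pi\le\tr C(\oO)+\varepsilon$.

{\rm(b)} We have $\Lambda_0Y_\infty\ge W_2^2$. If equality holds, then some plan that is optimal for $W_2^2$ is non-crossing.
\end{proposition}

\begin{proof}
(a) After adding constants and multiplying by factors tending to $1$, we have a minimizing sequence with $0\le u_n\le1$ on $\oO$. Take $g$ from Lemma \ref{crit} and put $\xi=A^{1/2}g$. Since $|\xi|\le|g|$ and $2a|g|-a^2|g|^2\le1$,
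\[
\psi(\xi,\nabla u_n)\le1+M^2|g|\,|A^{1/2}\nabla u_n-g| .
\]
Let $\pi$ be given by Proposition \ref{smirnov} for $P=\xi\mu$. As $\psi$ is nonnegative and positively homogeneous in $\xi$, we obtain
$\int\cA_{u_n}d\pi\le\int\psi(\xi,\nabla u_n)\,d\mu\le\mu(\oO)+o(1)$.

(b) The inequality follows from (a) and \eqref{defect}. In the case of equality there are $u_k,\pi_k$ with $\int\cA_{u_k}d\pi_k\to W_2^2$. Along a subsequence the associated plans converge to an optimal plan $\gamma$. The left-hand side of \eqref{defect} is nonnegative, and its $\pi_k$-integral tends to zero. So for every $(x,y)\in\supp\gamma$ with $x\ne y$ there are curves $\omega_k$, with ends tending to $y$ and $x$, for which this left-hand side tends to zero.

Parametrize $\omega_k$ with constant speed. By \eqref{defect} with $s=0$, $\omega_k(t)\to y+t(x-y)$ uniformly. Taking small $s$ of either sign, we also get $u_k(\omega_k(t))\to t$ uniformly. If two rays $[x,y]$ and $[x',y']$ crossed, the corresponding curves would meet for large $k$. Evaluating $u_k$ at a common point, we would find $y+t(x-y)=y'+t(x'-y')$ for some $t\in(0,1)$. Then $(x-x')\cdot(y-y')<0$, contrary to \eqref{mono}.
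\end{proof}

\subsection{From a network to a conductor}

In this subsection $\oO$ is a square, tiled by finitely many closed rectangles $T$ with $\diam T\le d$ and $|Q|(\partial T)=0$. A \emph{network} consists of the following data:
\begin{itemize}
\item a finite connected graph embedded in $\Omega$ with polygonal edges, which has a vertex $z_T$ of degree one in the interior of each tile $T$;
\item conductances $k_e>0$ and a potential $v$ on the vertices, such that $\sum_{e=pq}k_e(v(p)-v(q))$ equals $Q(T)$ when $p=z_T$ and vanishes at every other vertex $p$.
\end{itemize}
For a segment, $\ell^*$ is the sum of the diameters of the tiles that it meets. For an edge $e$, $\ell^*(e)$ is the sum of these numbers over its segments.

\begin{proposition}\label{realize}
For every network,
\[
\Lambda_0Y_\infty\le c\,(1+\osc v)\Big(\sum_e k_e\,\ell^*(e)^2+d^2\|Q\|\Big).
\]
\end{proposition}

\begin{proof}
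\emph{Step 1: pushing the wires towards the boundaries of the tiles.}
Write $T_t=z_T+t(T-z_T)$. Fix $t_0<1/2$ so small that each $T_{t_0}$ meets the graph only in a proper initial part of the segment issuing from $z_T$, and erase that part. We shall let $t\uparrow1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit, with the network fixed.

Let $\Phi_t$ be the homeomorphism of $\oO$ that maps $z_T+\rho b$ to $z_T+\phi_t(\rho)b$ for $b\in\partial T-z_T$. Here $\phi_t$ maps $[0,t_0]$ and $[t_0,1]$ affinely and increasingly onto $[0,t]$ and $[t,1]$. Then $\Lip\Phi_t=O(1)$ and $\Lip\Phi_t^{-1}=O(1/(1-t))$. Along a segment in $T\setminus\{z_T\}$, the point $b$ moves monotonically and $\rho$ is convex. So the image of such a segment has length at most $c\diam T$.

Let $\omega_e$ parametrize $\Phi_t(e)$ on $[0,1]$, proportionally to the sum of the arclengths along $e$ and along $\Phi_t(e)$. Then $|\dot\omega_e|\le c\,\ell^*(e)$. The union $\cN$ of these curves meets $T_t$ in a single point $y_T$. We regard $v$ as a function on $\cN$, affine in each parameter, whose value at $y_T$ is the potential of $z_T$. Put
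\[
C_0=\sum_ek_e\int_0^1\dot\omega_e\otimes\dot\omega_e\,\delta_{\omega_e(s)}\,ds,\qquad
\cE(u)=\sum_ek_e\int_0^1|(u\circ\omega_e)'|^2\,ds .
\]
Then $\tr C_0(\oO)\le c\sum k_e\ell^*(e)^2$, and $\cE(u)=\langle C_0,\nabla u\otimes\nabla u\rangle$ for smooth $u$. The equations for $v$ give
\begin{equation}\label{F}
F(u):=2\langle Q,u\rangle-\cE(u)=\cE(v)-\cE(u-v)+2\sum_T\int_T\big(u-u(y_T)\big)\,dQ .
\end{equation}

\emph{Step 2: a problem with a gradient constraint.}
Let $\varphi_T$ maximize $\int_{T_t}\varphi\,dQ$ among the $1/d$-Lipschitz functions on $T_t$ that vanish at $y_T$. Let $B\le\|Q\|$ be the sum of the maxima. For $i=0,1$ put $v_i=v$ on $\cN$ and $v_i=v(y_T)+i\varphi_T$ on $T_t$.

The functions $v_i\circ\Phi_t$ are defined on a fixed connected finite union of segments and rectangles. They are $O(1)$-Lipschitz on each piece, hence on the union. So the $v_i$ have $L/2$-Lipschitz extensions to $\R^2$, for some $L\ge2/d$ with $L=O(1/(1-t))$.

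Put $\eta=(1-t)^2$. Choose a continuous weight $\lambda:\oO\to[1/d,L]$ equal to $1/d$ on each $T_{t-2\eta}$ and to $L$ outside $\bigcup T_{t-\eta}$. Call a smooth $u$ \emph{admissible} if $|\nabla u|\le\lambda$ on $\oO$. Since $L\eta\to0$, an admissible function differs on $T_t$ by $o(1)$ from a $1/d$-Lipschitz function. Its oscillation on $T$ is $O(1)$, and $|Q|(T\setminus T_t)=o(1)$. By \eqref{F}, uniformly in admissible $u$,
\begin{equation}\label{Fup}
F(u)\le\cE(v)+2B-\cE(u-v)+o(1).
\end{equation}
Sufficiently fine mollifications of $v_i$ are admissible. They converge to $v_i$ uniformly, and weakly in $H^1$ along each $\omega_e$. By Mazur's lemma, suitable convex combinations $\tilde v_i$ of them satisfy
\begin{equation}\label{Flow}
F(\tilde v_i)=\cE(v)+2iB+o(1).
\end{equation}
Moreover $|\nabla\tilde v_0|\le\lambda/2$ on $\oO$, and $|\nabla\tilde v_1|\le\lambda/2$ outside $\bigcup T_t$. In particular, the supremum of $F$ over admissible functions is $F^*=\cE(v)+2B+o(1)$.

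\emph{Step 3: the conductor.}
Apply Proposition \ref{minimax}, with $u_0=0$ and the weak$^*$ topology on conductors, to
\[
\mathcal L(C,u)=F(u)-\langle C,\nabla u\otimes\nabla u\rangle+\int\lambda^2\,d\tr C .
\]
The infimum over $C$ is $F(u)$ for admissible $u$ and $-\infty$ otherwise. We obtain a conductor $C_1$ with
\begin{equation}\label{saddle}
J(C_0+C_1)+\int\lambda^2\,d\tr C_1=F^* .
\end{equation}
Testing $J$ with $\tilde v_i$ gives $\int(\lambda^2-|\nabla\tilde v_i|^2)\,d\tr C_1\le F^*-F(\tilde v_i)$. By \eqref{Flow},
\begin{equation}\label{mass}
\tr C_1(\oO)\le3d^2\|Q\|+o(1),\qquad\tr C_1\Big(\oO\setminus\bigcup T_t\Big)=o(1).
\end{equation}

Let $u_n$ be admissible with $F(u_n)\to F^*$. Since $-2E(C_0+C_1,u_n)\ge F(u_n)-\int\lambda^2d\tr C_1$, identity \eqref{saddle} shows that $(u_n)$ is a minimizing sequence for $C_0+C_1$. We may assume that $u_n=v$ at one point of $\cN$ and that $u_n\to u$ uniformly on $\oO$. By \eqref{Fup}, $\cE(u-v)=o(1)$. The graph is connected, so $u-v=o(1)$ uniformly on $\cN$. Thus, for $t$ close to $1$, the function $u$ maps $\cN\cup\bigcup T_t$ into $I=[\min v-2,\max v+2]$. On all of $\oO$ we have $u=O(1)$.

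Fix a smooth $\beta:\R\to\R$ with $\beta'>0$, $\beta'=1$ on $I$, and $\osc\beta\le\osc v+5$. Put $C=(C_0+C_1)/\beta'(u)$. The pair $C$, $\beta(u_n)$ has the same limiting flux as the pair $C_0+C_1$, $u_n$. By Lemma \ref{crit}, $\beta(u_n)$ is a minimizing sequence for $C$, so $\Theta(C)\le\osc v+5$. Finally, \eqref{mass} gives $\tr C(\oO)\le\tr C_0(\oO)+3d^2\|Q\|+o(1)$.
\end{proof}

\subsection{Construction of the network}\label{constr}

\begin{proposition}\label{network}
Suppose that $Q$ has no atoms. There are a square containing $\supp Q$, a tiling of it with $d\le h_0$, and a network, such that $\osc v\le5$ and $\sum_ek_e\ell^*(e)^2\le c\,W_2^2$.
\end{proposition}

\begin{proof}
We use the objects of Section \ref{geom}. A finite measure without atoms charges at most countably many lines. So we can choose the axes in such a way that $|Q|$ vanishes on all horizontal and vertical lines.

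Tile the plane by the maximal dyadic squares $S$ with $\diam S\le\frac1{10}\min_Sh$. On each of them $h$ is comparable to $\diam S$. The construction takes place within bounded $\varrho$-distance of the rays, and we fix a square $[-2^N,2^N]^2$, tiled by squares $S$, large enough to contain it.

\emph{Step 1: sharing the sources and sinks among the vertices.}
For each $S$ that meets $\supp Q$, choose a connected subgraph $G_S\subset G$ with boundedly many vertices, at bounded $\varrho$-distance from $S$. We require that it contain the first vertex of the trunk of every ray starting in $S$, and the last vertex of the trunk of every ray ending in $S$.

Let $G_S$ have $k$ vertices. Cut $S$ into $2k$ vertical strips of equal $Q^+$-mass. Assign the $k$ strips of least $Q^-$-mass to the vertices, one to each. Cut each of the other strips into $k$ vertical strips of equal $Q^-$-mass, and again assign one to each vertex. Every vertex of $G_S$ has now received at least the fraction $1/(2k)$ of both $Q^+(S)$ and $Q^-(S)$. We write $\nu(R)$ for the vertex to which a strip $R$ is assigned.

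Divide every strip, and every remaining square $S$, into $n\times n$ congruent rectangles. These are the tiles $T$. For a vertex $\nu$ put
\[
a_\nu=\sum_{\nu(R)=\nu}\ \sum_{T\subset R}Q(T)_+,\qquad b_\nu=\sum_{\nu(R)=\nu}\ \sum_{T\subset R}Q(T)_- .
\]
The inner sums tend to $Q^\pm(R)$ as $n\to\infty$. We fix $n$ so large that they are at least $Q^\pm(R)/2$ and that $d\le h_0$.

\emph{Step 2: a flow on $G$.}
For each pair of strips $R\subset S$, $R'\subset S'$ with $\gamma(R\times R')>0$, choose a shortest ray from $R$ to $R'$. Send the mass $\gamma(R\times R')$ from $\nu(R)$ to $\nu(R')$ in three stages: along a simple path in $G_S$, along the trunk of this ray, and along a simple path in $G_{S'}$. Let $f^+$, $f^0$, $f^-$ be the total flows on oriented edges produced by the three stages, and let $f$ be their sum. The net outflow of $f$ at $\nu$ is $a_\nu-b_\nu$. Lemma \ref{trunk} and the bound $h\le h_0+|x-y|$ on a ray give
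\begin{equation}\label{fh}
\sum_ef(e)h(e)^2\le c\,W_2^2 .
\end{equation}
We have $f^\pm(e)\le\sum_{S:\,e\subset G_S}Q^\pm(S)$. So Step 1 provides a universal integer $k_0$ such that
\begin{equation}\label{cap}
f^+(e)\le k_0\,a_\nu\ \text{ if $e$ leaves }\nu,\qquad f^-(e)\le k_0\,b_\nu\ \text{ if $e$ enters }\nu .
\end{equation}
Subtract flows along directed cycles, including cycles of length two, until none is left, and decrease $f^+,f^0,f^-$ accordingly. This preserves the net outflows, \eqref{fh} and \eqref{cap}.

Replace each edge with $f(e)>0$ by a thin ribbon. We parametrize its cross-section by an interval $I_e$ of length $f(e)$, divided into subintervals $I_e^+,I_e^0,I_e^-$ of lengths $f^+(e),f^0(e),f^-(e)$. Around each vertex draw a small circle. The incident ribbons meet it in incoming and outgoing intervals.

\emph{Step 3: random interruptions.}
At each vertex $\nu$ with an incident ribbon, divide into $k_0$ equal blocks every $I_e^-$ with $e$ incoming and every $I_e^+$ with $e$ outgoing. Blocks of length zero are allowed. Choose one block $D$ uniformly at random, independently for different vertices.

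Remove $D$ from the circle, so that the other intervals are arranged on a line. While there are two neighbouring intervals of opposite kinds, pair the shorter one, by reflection, with the adjacent part of the other one, and remove the paired parts. This process stops after finitely many steps, and the intervals left over are all of one kind. Unpaired points, including those of $D$, are called \emph{absorbed} if they are incoming and \emph{emitted} if they are outgoing. The construction has three properties.
\begin{enumerate}
\item[(i)] The chords joining paired points do not cross, and none of them separates two unpaired points. The absorbed points and the emitted points lie on two complementary arcs.
\item[(ii)] If $a'_\nu$ and $b'_\nu$ are the emitted and absorbed masses, then $a_\nu-a_\nu'=b_\nu-b'_\nu\ge0$.
\item[(iii)] A given point of $I_e^-$ is absorbed at the head of $e$, and a given point of $I_e^+$ is emitted at the tail of $e$, with probability at least a universal $\theta>0$.
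\end{enumerate}
Property (i) holds because every chord encloses only paired points of the line. The equality in (ii) is the balance of the flow. For the inequality, suppose that $D$ is incoming. Then either $b'_\nu=|D|$, which is at most $b_\nu$ by \eqref{cap}, or $a'_\nu=0$. The case of outgoing $D$ is symmetric. Property (iii) holds because the degrees in $G$ are bounded. At a vertex without ribbons we put $a'_\nu=b'_\nu=0$.

\emph{Step 4: the lengths of the resulting wires.}
Let $X$ be the disjoint union of the $I_e$, with Lebesgue measure, and put $h(\xi)=h(e)$ for $\xi\in I_e$. Up to finitely many points, the pairings define an injective, piecewise isometric successor map from a part of $X$ into $X$. Since $f$ is acyclic, each orbit $\mathcal O$ runs from an emitted point to an absorbed point and visits no vertex twice. Put $H(\mathcal O)=\sum_{\xi\in\mathcal O}h(\xi)$.

Call the points of $\bigcup I_e^+$ positive and those of $\bigcup I_e^-$ negative. Let $N^-(\xi)$ count the negative points of the forward orbit of $\xi$, and $N^+(\xi)$ the positive points of its backward orbit, with $\xi$ included in both. When we follow the orbit in either direction, the choice at each new vertex is independent of the choices seen so far. Hence (iii) gives
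\begin{equation}\label{tail}
\mathbb P\big(N^\pm(\xi)>j\big)\le(1-\theta)^j,\qquad j=0,1,\dots
\end{equation}

Cut an orbit into pieces after every positive or negative point. In the $i$-th piece choose a point $\xi_i$ where $h$ is largest, and call this value $h_i$ for $i\geq1$. Lemma \ref{trunk} gives $H(\mathcal O)\le c\sum_ih_i$. For $j=i+m$ with $m\ge1$, at least $m$ positive or negative points lie on the orbit from $\xi_i$ to $\xi_j$. Therefore $m\le2N^-(\xi_i)$ or $m\le2N^+(\xi_j)$. In the first case we use $h_ih_j\le m^2h_i^2+m^{-2}h_j^2$. In the second we exchange the roles of $i$ and $j$. Summing over all pairs, we get
\[
H(\mathcal O)^2\le c\sum_{\xi\in\mathcal O}h(\xi)^2\big(1+N^-(\xi)^3+N^+(\xi)^3\big).
\]
Integrate over the emitted points and take the expectation. The successor map preserves measure, so \eqref{tail} and \eqref{fh} bound the result by $c\int_Xh^2\le cW_2^2$.

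We fix a choice of blocks for which this bound holds. The orbits then form finitely many bands of parallel orbits. From the $j$-th band we keep one interior orbit $\mathcal O_j$ and give it the width $m_j$ of the band as its flux. Thus
\begin{equation}\label{second}
\sum_jm_jH(\mathcal O_j)^2\le c\,W_2^2 .
\end{equation}

\emph{Step 5: drawing the wires.}
Draw each $\mathcal O_j$ by segments in the ribbons and by chords in the small discs. These polygonal lines are disjoint. By (i), all their ends at $\nu$ lie on the boundary of one of the convex regions into which the chords divide the disc. Some line through the interior of this region separates the emitted ends from the absorbed ones.

Inside the region choose a \emph{hub} $p_\nu$ on the emitted side and a hub $q_\nu$ on the other side. Join the emitted ends to $p_\nu$ and the absorbed ends to $q_\nu$ by segments. On the separating line, inside the region, choose a point $o_R$ for each strip with $\nu(R)=\nu$, and one further point. Join each of these points to both hubs. The further point gives an edge from $p_\nu$ to $q_\nu$, to which we assign the flux $a_\nu-a'_\nu$. We do this at every vertex that has a ribbon or a strip. The result is a plane graph.

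\emph{Step 6: attaching the tiles.}
We first move every $o_R$ into the interior of $R$ by a homeomorphism of the plane. The $\varrho$-distance from $o_R$ to $R$ is bounded, so the point can get there in a bounded number of straight moves of $\varrho$-length at most $1/10$. Choose the new positions generically, so that no move passes through any position of another point $o_{R'}$.

Enclose each move in the interior of a thin triangle that contains none of those positions. The move is realized by a homeomorphism that is the identity outside the triangle and is affine on each of the three subtriangles with apex at the moving point. A set of bounded $\varrho$-diameter meets boundedly many of the triangles. Hence the first moves of all the points split into boundedly many families with disjoint triangles, and the same holds for the second moves, and so on. We perform these families one after another.

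Next choose, in the tiles $T\subset R$ with $Q(T)\ne0$, interior points $z_T$ with distinct abscissae. Choose a rectangle $\tilde R$ in the interior of $R$ that contains these points in its interior. A tiny rectangle around $o_R$ meets the graph in just two segments. Map it affinely onto $\tilde R$. Extend this map to a homeomorphism of $R$ that fixes $\partial R$ and is affine on eight triangles filling the rest of $R$. We do this in all strips at once.

Altogether we have composed boundedly many homeomorphisms. Each of them moves points by a bounded $\varrho$-distance and maps a segment of bounded $\varrho$-length onto boundedly many such segments. The composition has the same two properties.

Now erase the graph inside $\tilde R$. From each $z_T$ with $Q(T)>0$ go vertically up to a common height above all the $z_T$, and then straight to a point $p_R$ above this height. Join the $z_T$ with $Q(T)<0$ to a point $q_R$ in the same way, going down. The two trees are disjoint, and we keep them inside $\tilde R$. Going around them within $\tilde R$, connect $p_R$ to the loose edge leading to $p_{\nu(R)}$, and $q_R$ to the loose edge leading to $q_{\nu(R)}$. Two disjoint polygonal lines with boundedly many segments suffice.

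\emph{Step 7: potentials and cost.}
Heat now flows according to the scheme
\[
z_T\ \to\ p_R\ \to\ p_\nu\ \to\ q_{\nu'}\ \to\ q_{R'}\ \to\ z_{T'} .
\]
The edges between hubs already have their fluxes. The other edges form trees attached to the hubs, where the fluxes are determined by the numbers $Q(T)$. By (ii), the flux is conserved at each hub. Delete the edges of zero flux and the isolated vertices. Give the six levels the potentials $5,4,\dots,0$, and let $k_e$ be the flux of $e$. Then the network equations hold.

A segment of bounded $\varrho$-length through a point $z$ meets boundedly many strips and squares, and at most $cn$ tiles in each. So it has $\ell^*\le ch(z)$. By Step 6, the edge made from $\mathcal O_j$ has $\ell^*\le cH(\mathcal O_j)$. Every other edge has $\ell^*\le ch(\nu)$, where $\nu$ is the vertex to whose hubs it is attached. The fluxes of these other edges at $\nu$ add up to at most $3(a_\nu+b_\nu)$. Hence \eqref{second} and \eqref{hQ} give $\sum k_e\ell^*(e)^2\le cW_2^2$.

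It remains to make the graph connected. Split each edge between hubs into two halves of doubled conductance, so that the new vertex has potential $5/2$. If the graph is disconnected, two components border on a common face. Each of them has a vertex of potential $5/2$ on that face, because after the attached trees are removed every edge has such an end. Join these two vertices through the face, and repeat. Finally, in each tile with $Q(T)=0$ choose an interior point $z_T$ off the graph. Join it, through its face, to a vertex other than the $z_{T'}$, and give it the potential of that vertex. The added edges carry no flux. So their conductances can be taken as small as we like, and the estimate persists.
\end{proof}

\subsection{Interior and boundary sources}

\begin{theorem}\label{th:main}
There is a universal constant $\kappa$ with the following property. Let $\Omega\subset\R^2$ be bounded, open and convex, and let $Q\neq0$ be a balanced finite measure without atoms, with $\supp Q\subset\Omega$. Then
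\[
\frac{W_2^2}{\Lambda_0}\le Y_\infty\le\kappa\,\frac{W_2^2}{\Lambda_0}.
\]
The first inequality is strict unless some plan that is optimal for $W_2^2$ is non-crossing.
\end{theorem}

\begin{proof}
By Proposition \ref{lower}, only the upper bound remains. Propositions \ref{realize} and \ref{network} give a conductor $C$ on a large square with $\Theta(C)\le1$ and total trace at most $\kappa W_2^2$. We move it into $\Omega$.

Let $\Pi$ be the nearest point projection onto a compact convex neighbourhood of $\supp Q$ in $\Omega$. Let $\tilde\Pi$ be its convolution with an even mollifier of small support, and put $\Psi=(1-\varepsilon)\tilde\Pi+\varepsilon\,{\rm id}$. The matrix $D\Psi$ is symmetric with eigenvalues in $[\varepsilon,1]$, so $\Psi$ is a diffeomorphism of $\R^2$. It fixes $\supp Q$ pointwise and, for small $\varepsilon$, maps the square into $\Omega$. The conductor $C'=\Psi_\#(D\Psi\,C\,D\Psi)$ has no greater total trace than $C$, and $E(C',u)=E(C,u\circ\Psi)$. Hence $\Theta(C')\le1$.
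\end{proof}

In Step 6 the wires were led around the sources. This is impossible for sources on $\partial\Omega$, and the answer changes.

\begin{theorem}\label{th:bd}
Let $\Omega\subset\R^2$ be bounded, open and strictly convex, and let $Q\ne0$ be a balanced finite measure on $\partial\Omega$. Then $W_{\rm nc}^2$ is attained by a non-crossing plan $\gamma$, we have $Y_\infty=W_{\rm nc}^2/\Lambda_0$, and
\begin{equation}\label{df-C}
\hat C=\frac{\Lambda_0}{W_{\rm nc}^2}\iint_0^1(x-y)\otimes(x-y)\,\delta_{y+t(x-y)}\,dt\,d\gamma(x,y)
\end{equation}
solves \eqref{df-Y}.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\Theta(C)\le1$, and take $u,\pi$ from Proposition \ref{lower}(a). Let $c_u(x,y)$ be the infimum of $\cA_u$ over the curves in $\oO$ from $y$ to $x$. This cost is continuous, and $c_u(x,y)\ge|x-y|^2$.

If two chords $[x,y]$ and $[x',y']$ cross, then any two curves in $\oO$ with these pairs of ends meet. Exchanging their final parts, we get
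\[
c_u(x,y')+c_u(x',y)\le c_u(x,y)+c_u(x',y').
\]
The cost $|x-y|$ satisfies the strict form of this inequality. By cyclical monotonicity, an optimal plan for $c_u+\varepsilon|x-y|$ is therefore non-crossing. Comparing it with the plan given by $\pi$, we obtain $W_{\rm nc}^2\le\tr C(\oO)+\varepsilon+\varepsilon\|Q\|\diam\Omega$. So $\Lambda_0Y_\infty\ge W_{\rm nc}^2$. Crossing is an open condition, so the non-crossing plans form a nonempty weakly compact set, and a minimizer $\gamma$ exists.

\emph{Upper bound.} Let $C$ be the double integral in \eqref{df-C}. Its total trace is $W_{\rm nc}^2$, and we must show that $\Theta(C)\le1$. Put $Du(x,y,t)=\frac d{dt}u(y+t(x-y))$. Then
\[
2E(C,u)=\|Du-1\|^2_{L^2(\gamma\otimes dt)}-Q^+(\oO).
\]
Let $\cK$ be the closure in $L^2(\gamma\otimes dt)$ of the set of all $Du$ with $u$ smooth and $0\le u\le1$ on $\supp Q$. It suffices to prove that $1\in\cK$. The set $\cK$ is convex, hence weakly closed. By mollification and rescaling, it contains $Du$ for every Lipschitz $u$ with $0\le u\le1$ on $\supp Q$.

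Fix a smooth Lipschitz function $\varphi$ with values in $[0,1]$. Let $\Sigma$ be the union of the rays. Define $U$ on each ray as the affine function equal to $\varphi$ at the ends. The rays do not cross and $\Omega$ is strictly convex, so $U$ is well defined on $\Sigma$. Its graph is compact, so it is continuous. The function
\[
w=\sgn(U-\varphi)\,(|U-\varphi|-\varepsilon)_+
\]
vanishes within some distance $3r$ of $\partial\Omega$ and is $2\Lip\varphi$-Lipschitz along each ray. For $n>2/r$ consider the Lipschitz functions
\[
w_n(z)=\min_{z'\in\Sigma}\big(w(z')+n|z-z'|\big).
\]
For $z\in\Sigma$, a minimizer $z'$ satisfies $n|z-z'|\le2$. Hence $w_n\to w$ uniformly on $\Sigma$, and $w_n$ vanishes at the points of $\Sigma$ within distance $2r$ of $\partial\Omega$.

If $z\in\Sigma$ is at distance at least $2r$ from $\partial\Omega$, the rays through $z$ and $z'$ extend at least $r$ to both sides of these points. As they do not cross, their unit directions can be signed so that $|\tau-\tau'|\le2|z-z'|/r$. Using the competitor $z'+s\tau'$, we find
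\[
w_n(z+s\tau)\le w_n(z)+(2\Lip\varphi+4/r)|s|\qquad\text{for }|s|\le r .
\]
So $Dw_n$ is uniformly bounded and converges weakly to $Dw$. Since $\varphi+w_n=\varphi$ on $\supp Q$, it follows that $D(\varphi+w)\in\cK$. Letting $\varepsilon\to0$, we get $DU=\varphi(x)-\varphi(y)\in\cK$. Finally, $Q^+\perp Q^-$, so $\varphi$ can be made to converge to $1$ in $L^2(Q^+)$ and to $0$ in $L^2(Q^-)$. Thus $1\in\cK$.
\end{proof}

\section{Examples}\label{examples}

In the first two examples $\Omega$ is the unit disc and $Q=f'(\vartheta)\,d\vartheta$ on its boundary, with $f$ Lipschitz. No mass of a non-crossing plan passes between the two arcs cut off by one of its rays. Since $Q$ has no atoms, both arcs are balanced. Therefore $f$ takes the same value at the two ends of every ray.

\begin{example}[Brothers' benchmark]
Let $Q$ have density $-4x_1x_2$ on the unit circle. Then $Y_\infty=4/\Lambda_0$, and an optimal conductor has the density
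\[
\hat C(x)=2\Lambda_0\begin{cases}
|x_1|\sqrt{1-x_1^2}\ e_2\otimes e_2,&|x_1|>\sqrt2/2,\\
|x_2|\sqrt{1-x_2^2}\ e_1\otimes e_1,&|x_2|>\sqrt2/2,\\
0&\text{otherwise,}
\end{cases}
\]
where $e_1,e_2$ are the coordinate vectors.
\end{example}

\begin{proof}
Here $f=\cos2\vartheta$. A non-crossing plan can join $\vartheta$ only to $-\vartheta$ or $\pi\pm\vartheta$, at distance at least $2\min\{|\sin\vartheta|,|\cos\vartheta|\}$. Reflection in the nearer coordinate axis attains this bound and is non-crossing. Hence
\[
W_{\rm nc}^2=4\int_0^{\pi/4}4\sin^2\vartheta\cdot2\sin2\vartheta\,d\vartheta=4 .
\]
The vertical chords have length $2\sqrt{1-x_1^2}$ and carry the flux $4|x_1|\,dx_1$. The horizontal ones are symmetric, and \eqref{df-C} gives $\hat C$.
\end{proof}

The conductor of least compliance found in \cite{LRZ} has the same heat flux. Its temperature has slope $8\sqrt2/(3\Lambda_0)$ along chords of length up to $\sqrt2$, so its oscillation is $16/(3\Lambda_0)$. Moving material from the short chords to the long ones lowers the oscillation by a quarter.

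\begin{example}
Let $n\ge2$ and $\vartheta_j=j\pi/(2n)$. Let $f$ vanish on $[\pi,2\pi]$ and be affine on each $[\vartheta_j,\vartheta_{j+1}]$, with $f(0)=0$ and, for $0<j<2n$, with $f(\vartheta_j)=2$ for odd $j$ and $f(\vartheta_j)=1$ for even $j$. Then
\[
\Lambda_0Y_\infty\ge2,\qquad W_2^2\le4\pi^2(n+1)/n^2 .
\]
\end{example}

\begin{proof}
The values in $(0,1)$ are taken only on $[\vartheta_0,\vartheta_1]$ and $[\vartheta_{2n-1},\vartheta_{2n}]$. So a non-crossing plan moves a unit of mass over a distance of at least $2\cos(\pi/2n)\ge\sqrt2$. The plan that is increasing in $\vartheta$ has total mass $n+1$ and moves each point by at most four intervals, that is, by at most $2\pi/n$.
\end{proof}

Thus the hypothesis $\supp Q\subset\Omega$ cannot be dropped from Theorem \ref{th:main}. That theorem also shows that, for the same source in any larger concentric disc, $\Lambda_0Y_\infty\le c/n$. An arbitrarily thin rim around the plate lowers the optimal oscillation by a factor of at least a constant times $n$, although it does not change the optimal compliance.

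\begin{example}
Let $Q^+$ be Lebesgue measure on the unit disc, let $Q^-$ be its image under the map $x\mapsto(2x_1,x_2+5)$, and let $\Omega$ contain both supports. Then $\Lambda_0Y_\infty>W_2^2$. In particular, $\kappa>1$.
\end{example}

\begin{proof}
The map is the gradient of a smooth convex function, so it induces the only optimal plan. The ray from $x$ consists of the points $((1+t)x_1,x_2+5t)$, $0\le t\le1$. The rays from $(0.6,0.5)$ and $(0.55,0)$ are not parallel, and both pass through $(0.66,1)$, at $t=0.1$ and $t=0.2$ respectively. So they cross, and Theorem \ref{th:main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AE} J.-P. Aubin, I. Ekeland, \emph{Applied Nonlinear Analysis}, Wiley, 1984.

\bibitem{BeBr} J.-D. Benamou, Y. Brenier, A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem, \emph{Numer. Math.} 84 (2000).

\bibitem{BoBo} K. Bo{\l}botowski, G. Bouchitt\'e, Optimal design versus maximal Monge--Kantorovich metrics, \emph{Arch. Ration. Mech. Anal.} 243 (2022); arXiv:2104.04894.

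\bibitem{BB} G. Bouchitt\'e, G. Buttazzo, Characterization of optimal shapes and masses through Monge--Kantorovich equation, \emph{J. Eur. Math. Soc.} 3 (2001), 139--168.

\bibitem{BJR} G. Bouchitt\'e, C. Jimenez, M. Rajesh, A new $L^\infty$ estimate in optimal mass transport, \emph{Proc. Amer. Math. Soc.} 135 (2007).

\bibitem{BGL} G. Buttazzo, M. S. Gelli, D. Lu\v{c}i\'c, Mass optimization problem with convex cost, \emph{SIAM J. Math. Anal.} 55 (2023).

\bibitem{BOV} G. Buttazzo, \'E. Oudet, B. Velichkov, A free boundary problem arising in PDE optimization, \emph{Calc. Var. Partial Differential Equations} 54 (2015).

\bibitem{CS} M. Camar-Eddine, P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, \emph{Math. Models Methods Appl. Sci.} 12 (2002).

\bibitem{DS} S. Dweik, F. Santambrogio, $L^p$ bounds for boundary-to-boundary transport densities, and $W^{1,p}$ bounds for the BV least gradient problem in 2D, \emph{Calc. Var. Partial Differential Equations} 58 (2019); arXiv:1805.00769.

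\bibitem{GRS} W. G\'orny, P. Rybka, A. Sabra, Special cases of the planar least gradient problem, \emph{Nonlinear Anal.} 151 (2017).

\bibitem{LRZ} T. Lewi\'nski, P. Rybka, A. Zatorska-Goldstein, The Free Material Design problem for stationary heat equation on low dimensional structures, \emph{Nonlinearity} 36 (2023), doi:10.1088/1361-6544/ace303.

\bibitem{PW} J. Pach, R. Wenger, Embedding planar graphs at fixed vertex locations, \emph{Graphs Combin.} 17 (2001).

\bibitem{Sa} F. Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

\bibitem{Sm} S. K. Smirnov, Decomposition of solenoidal vector charges into elementary solenoids and the structure of normal one-dimensional currents, \emph{St. Petersburg Math. J.} 5 (1994).

\end{thebibliography}

\end{document}
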